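\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\scalarp}[1]{\langle#1\rangle}

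\title{\sffamily Data-independent rates of convergence\\ for Bregman projections onto affine sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the Bregman projection onto $\{x \,\vert\, Ax=b\}$ can be computed when the rate may depend on $A$, but not on $b$, on the starting point, or on the separable Legendre function. For the sketch \& Bregman project method, a finite family of sketches admits such a rate if and only if it covers all vectors of minimal support in the row space of $A$. We find the exact worst-case rate of the random control and separate the greedy, adaptive random and random controls exponentially. Since these families can be exponentially large, we also give a polynomial algorithm. For every integer matrix and every separable convex function, it halves a bound on the distance to the \emph{minimizer} in a number of operations polynomial in the encoding length of the matrix. For the entropy, the initial distance can be eliminated too. In particular, every entry of an entropic optimal transport plan with $n$ entries and any number of marginals can be computed to relative accuracy $\varepsilon$ in $\mathrm{poly}(n)\log\log(1/\varepsilon)$ operations, whatever the cost, the marginals and the regularization parameter.
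\end{abstract}

\section{Introduction}

Matrix scaling, the fitting of log-linear models and regularized optimal transport (OT) all require the Bregman projection of a point onto an affine set. In each case the Bregman distance $D_\phi(z,x)=\phi(z)-\phi(x)-\scalarp{z-x,\nabla\phi(x)}$ comes from a separable function.

\begin{problem}\label{P}
Let $n\geq2$, let $A\in\R^{d\times n}$ have rank $r\geq1$, and let $C=\{x\,\vert\,Ax=b\}$. Let $\phi(x)=\sum_{j=1}^n\varphi_j(x_j)$, where each $\varphi_j$ is a Legendre function, and suppose that $C$ meets $\inte(\dom\phi)$. Given $x_0\in\inte(\dom\phi)$, compute the minimizer $x_\star=P_C(x_0)$ of $D_\phi(\cdot,x_0)$ on $C$.
\end{problem}

We call $(\phi,b,x_0)$ the \emph{data}. In OT the matrix $A$ only records the sizes of the marginals. The marginals themselves, the cost and the regularization parameter $\eta$ are all part of the data.

Kostic and Salzo \cite{KS21} fix sketch matrices $(S_i)_{i\in I}$, set $C_i=\{x\,\vert\,S_i^*Ax=S_i^*b\}$, and study the following method, which includes the Sinkhorn and Greenkhorn algorithms.

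\begin{algorithm}[Sketch \& Bregman project]\label{algo}
For $k=0,1,\dots$, select $\xi_k\in I$ and set $x_{k+1}=P_{C_{\xi_k}}(x_k)$.
\end{algorithm}

Under smoothness assumptions they obtain Q-linear convergence of $D_C(x_k)=D_\phi(x_\star,x_k)$ for greedy, random and adaptive random selection. Their global rate comes from a compactness argument and can be arbitrarily close to $1$. They leave for future work the dependence of the rate on the data and on the control scheme. We ask whether the dependence on the data can be removed altogether.

\subsection{Contribution}
A nonzero vector of $\range(A^*)$ is \emph{elementary} if its support is minimal. We prove the following.
\begin{itemize}
\item A finite family of sketches admits a data-independent linear rate if and only if every elementary vector lies in some $\range(A^*S_i)$. The greedy control then has global rate $1-1/r$, which no finite family of one-row sketches can improve. For the random control, with any family and any distribution, we compute the worst case exactly. See Theorem~\ref{thm:A}.
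\item If $A$ is an integer matrix, a bound on the sup-norm error of the dual variable can be halved in a number of operations polynomial in the encoding length of $A$. This holds for every separable convex function, with no smoothness, curvature or Lipschitz constant. See Theorem~\ref{thm:B}.
\item If moreover $\phi$ is the Boltzmann--Shannon entropy, the same number of operations, up to a polynomial, leads from \emph{any} $x_0$ to a point where Newton's method converges quadratically in entrywise relative error. The problem is also solvable in polynomial time on a Turing machine. See Theorems~\ref{thm:C} and~\ref{thm:D}.
\end{itemize}

Three comments are in order. 1) For $\ell\times\ell$ OT with sketches given by cuts, the greedy, adaptive and random controls need about $\ell$, $2^\ell$ and $4^\ell$ projections to halve the error (Proposition~\ref{prop:cuts}). 2) The last two results approximate the solution itself. This is much stronger than approximate feasibility: in entropic OT a marginal error of order $e^{-1/\eta}$ can leave entries of the plan wrong by a constant factor. 3) The algorithms behind these two results solve linear programs and are not instances of Algorithm~\ref{algo}. Elementary vectors drive their analysis as well.

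\subsection{Related works}
The known explicit rates for Sinkhorn-type methods depend on the data. For $m$ marginals and cost $c$, the rate in \cite{KSP22} is $1-e^{-(12m-7)\norm{c}_\infty/\eta}/(m-1)$. For matrix scaling, He \cite{He26} gives a global bound in terms of the spectral gap of the limit. Wang \cite{Wan26} shows that Sinkhorn's algorithm needs order $1/\eta$ iterations as $\eta\to0$.

Elementary vectors and conformal decompositions are due to Rockafellar \cite{Roc69}. It is classical that the best elementary direction removes a fixed fraction of the optimality gap \cite{Wei74,HOW11,DHL15}, so the greedy upper bound in Theorem~\ref{thm:A} is known in substance. We have not found in the literature its converse, the exact formula for the random control, or the separation of the controls.

Tardos \cite{Tar86} proved that linear programs can be solved at a cost depending on the constraint matrix only. Hochbaum and Shanthikumar \cite{HS90} approximate the minimizer of a separable convex function under linear constraints, and Lemma~\ref{lm:prox} is a form of their proximity theorem. Their cost is polynomial in the largest minor $\Delta$ of the matrix, hence exponential in general. Theorem~\ref{thm:B} replaces $\Delta$ by $\log\Delta$. Its tool is Clarkson's reweighting \cite{Cla95}, with deterministic nets as in \cite{BG95}. See \cite{KM97,Veg16} for unimodular and network constraints, and \cite{Chu16} for a polynomial descent method for the objective value.

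For matrix scaling, the algorithms of \cite{LSW00,DR24} reach \emph{marginal} error $\varepsilon$ in $\mathrm{poly}(n)\log(1/\varepsilon)$ operations. For general entropy maximization and unconstrained geometric programming, \cite{SV19,BLNW20} approximate the optimal \emph{value} in polynomial time. Whether the minimizer of such a geometric program can be approximated in polynomial time was raised in \cite{BDMWW24}; see Corollary~\ref{cor:GP}. Our initialization for the entropy borrows variable fixing from \cite{Tar86} and successive contraction from max-balancing \cite{SS91}. To our knowledge Theorems~\ref{thm:B}, \ref{thm:C} and~\ref{thm:D} are new, and Theorem~\ref{thm:C} is new even for matrix scaling.

\subsection{Outline of the paper}
Section~\ref{sec:pre} collects the facts we use. Section~\ref{sec:sketch} treats Algorithm~\ref{algo}, and Section~\ref{sec:poly} contains the polynomial algorithms. Section~\ref{sec:app} applies the results to OT and to geometric programming.

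\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic background}
Products, quotients, exponentials and logarithms of vectors are taken entrywise. We set $W=\range(A^*)$ and fix a solution $\bar x$ of $A\bar x=b$. For $v\in W$, the number $\beta(v)=\scalarp{\bar x,v}$ does not depend on this choice. For a subspace $V\subset W$ let
\[
C_V=\{z\,\vert\,\scalarp{z,v}=\beta(v)\text{ for all }v\in V\}.
\]
Let $P_V$ be the Bregman projector onto $C_V$, and let $D_V(x)=D_\phi(P_V(x),x)$. Thus $C=C_W$ and $C_i=C_{W_i}$, where $W_i=\range(A^*S_i)$. The dual gain at $x$ is
\[
G_x(v)=\beta(v)-\phi^*(\nabla\phi(x)+v)+\phi^*(\nabla\phi(x))\qquad(v\in W).
\]

\begin{fact}[\cite{BB97}, {\cite[Section 2.2]{KS21}}]\label{f:proj}
Let $x\in\inte(\dom\phi)$ and let $V\subset W$ be a subspace.
\begin{enumerate}[label={\rm(\roman*)}]
\item $P_V(x)$ is the unique $z\in C_V\cap\inte(\dom\phi)$ with $\nabla\phi(z)-\nabla\phi(x)\in V$.
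\item $D_V(x)=\max_{v\in V}G_x(v)$, attained only at $\nabla\phi(P_V(x))-\nabla\phi(x)$.
\item $P_C(P_V(x))=P_C(x)$ and $D_C(P_V(x))=D_C(x)-D_V(x)$.
\end{enumerate}
\end{fact}

By \emph{the entropy} we mean $\varphi_j(t)=t\log t-t$. Set $\psi(t)=e^t-1-t$. Then $\psi(t)\geq\abs t-1$ for all $t$, and $\psi(t)\leq t^2$ for $\abs t\leq1$. For the entropy, if $x=x_\star e^w$ with $w\in W$, then
\begin{equation}\label{eq:ent}
D_C(x)=\sum_jx_{\star,j}\psi(w_j),\qquad G_x(v)=\scalarp{x_\star-x,v}-\sum_jx_j\psi(v_j).
\end{equation}

\subsection{Elementary vectors}
We say that $g$ \emph{conforms} to $u$ if $g_ju_j>0$ for all $j\in\supp g$.

\begin{fact}[\cite{Roc69,ENV22}]\label{f:elem}
The following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $g$ is elementary, every $u\in W$ with $\supp u\subset\supp g$ is a multiple of $g$.
\item Every $u\in W$ is a sum of at most $r$ elementary vectors that conform to $u$. We call them \emph{components} of $u$.
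\item Every elementary vector is a multiple of a vector whose entries are, up to sign, minors of $A$ or zero.
\end{enumerate}
\end{fact}

Throughout, $\kappa\geq1$ is a known integer such that $\norm g_\infty\leq\kappa\abs{g_j}$ for every elementary $g$ and every $j\in\supp g$. For an integer matrix we may take Hadamard's bound on the minors. We always assume in that case that $\log\kappa$ is polynomial in the binary encoding length $\scalarp A$ of $A$.

\begin{lemma}\label{lm:one}
Let $u\in W$ and suppose that all its components are nonzero at the index $j$. Then $\norm u_\infty\leq\kappa\abs{u_j}$.
\end{lemma}
\begin{proof}
If the $g^l$ are the components, then $\norm u_\infty\leq\sum_l\norm{g^l}_\infty\leq\kappa\sum_l\abs{g^l_j}=\kappa\abs{u_j}$.
\end{proof}

\subsection{Linear programming}
An \emph{operation} is an arithmetic operation or a comparison on real numbers. When $\phi$ is the entropy, an evaluation of $\exp$ or $\log$ also counts as one operation.

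\begin{fact}[\cite{Tar86,VY96,DNV20}]\label{f:LP}
A linear program with an integer constraint matrix $B$, and with arbitrary real objective and right-hand side, can be solved in a number of operations polynomial in $\scalarp B$.
\end{fact}

\section{Data-independent rates for the sketch \& Bregman project method}\label{sec:sketch}

We consider the three control schemes of \cite{KS21}. In the random ones, $\xi$ is an $I$-valued random variable with distribution $\mu$, and $i\mapsto W_i$ is measurable.
\begin{enumerate}[label={\rm\textbf{C\arabic*}}]
\item\label{C1} (Greedy) $\xi_k$ maximizes $i\mapsto D_{W_i}(x_k)$; the maximum is assumed to exist.
\item\label{C2} (Random) The $\xi_k$ are independent with distribution $\mu$.
\item\label{C3} (Adaptive random) Given the past, and as long as $x_k\notin C$, $\xi_k$ has density proportional to $i\mapsto D_{W_i}(x_k)$ with respect to $\mu$.
\end{enumerate}
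The family is \emph{complete} if every elementary vector belongs to some $W_i$. We set
\[
p=\min_{g\text{ elementary}}\PP(g\in W_\xi),\qquad
\varrho_k=\sup\frac{\EE[D_C(x_k)]}{D_C(x_0)},
\]
where the supremum is over all data of Problem~\ref{P} with $x_0\notin C$. One lemma gives all the upper bounds on $\varrho_k$, and two more give the lower bounds.

\begin{lemma}\label{lm:split}
Let $x\in\inte(\dom\phi)$. There are elementary vectors $g^1,\dots,g^q$, with $q\leq r$, and numbers $\delta_l\geq0$ with sum $D_C(x)$, such that for every subspace $V\subset W$
\[
D_V(x)\geq\sum_{l:\,g^l\in V}\delta_l.
\]
\end{lemma}
\begin{proof}
Let $z=P_C(x)$ and $y=\nabla\phi(x)$, and let the $g^l$ be the components of $v=\nabla\phi(z)-y$. For $u\in W$ we have $G_x(u)=\sum_jh_j(u_j)$, where
\[
h_j(t)=z_jt-\varphi_j^*(y_j+t)+\varphi_j^*(y_j).
\]
Each $h_j$ is concave, vanishes at $0$ and is maximal at $v_j$. Set $\delta_l=\sum_{j\in\supp v}h_j(v_j)g^l_j/v_j\geq0$. These numbers sum to $G_x(v)=D_C(x)$. Let $u$ be the sum of the $g^l$ lying in $V$. Then $u_j/v_j\in[0,1]$ on $\supp v$, so $h_j(u_j)\geq(u_j/v_j)h_j(v_j)$. Summing over $j$ and using $D_V(x)\geq G_x(u)$ gives the claim.
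\end{proof}

\begin{lemma}\label{lm:miss}
Let $g$ be elementary with support $S$, let $\phi$ be the entropy, and let $\tau>0$. Let $x_\star$ equal $\tau$ on $S$ and $1$ elsewhere, and set $b=Ax_\star$ and $x_0=x_\star e^g$. Fix $\xi_0,\dots,\xi_{k-1}$ such that no $W_{\xi_t}$ contains $g$. Then $D_C(x_k)/D_C(x_0)\to1$ as $\tau\to0$.
\end{lemma}
\begin{proof}
Write $x_t=x_\star e^{w^t}$. By \eqref{eq:ent} and Fact~\ref{f:proj}(iii),
\[
\sum_{j\notin S}\psi(w^t_j)\leq D_C(x_0)=\tau\sum_{j\in S}\psi(g_j).
\]
Hence $w^t\to0$ outside $S$, and so does $w^{t+1}-w^t\in W_{\xi_t}$. By Fact~\ref{f:elem}(i), restriction to the complement of $S$ is injective on $W_{\xi_t}$. Therefore $w^{t+1}-w^t\to0$ and $w^k\to g$. We conclude from $\tau\sum_{j\in S}\psi(w^k_j)\leq D_C(x_k)\leq D_C(x_0)$.
\end{proof}

\begin{lemma}\label{lm:graded}
Let $\phi$ be the entropy. There are data, depending on $\tau>0$, such that $\liminf_{\tau\to0}D_C(x_k)/D_C(x_0)\geq1-k/r$ for all fixed $\xi_0,\dots,\xi_{k-1}$ with $\dim W_{\xi_t}\leq1$.
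\end{lemma}
\begin{proof}
Order the coordinates so that $w\mapsto(w_1,\dots,w_r)$ is a bijection from $W$ to $\R^r$. Define $w^0\in W$ by $w^0_l=-\tau^{-l}$ for $l\leq r$. Set $x_{\star,l}=\tau^l$ for $l\leq r$ and $x_{\star,j}=\tau/(1+\psi(w^0_j))$ for $j>r$. Let $b=Ax_\star$ and $x_0=x_\star e^{w^0}$. Then $D_C(x_0)\to r$, so all iterates $x_t=x_\star e^{w^t}$ satisfy $w^t_l=O(\tau^{-l})$ for $l\leq r$.

Consider a step with $W_{\xi_t}=\R g\neq\{0\}$, and call $l=\min\supp g\leq r$ its leading index. The increment is $sg$ with $s=O(\tau^{-l})$. It leaves $w_{l'}$ unchanged for $l'<l$ and changes it by $o(\tau^{-l'})$ for $l<l'\leq r$. At least $r-k$ indices $l\leq r$ are never leading. For these, $\tau^lw^k_l\to-1$ and hence $\tau^l\psi(w^k_l)\to1$.
\end{proof}

\begin{theorem}[Data-independent rates]\label{thm:A}
For every $k\in\N$ the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
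\item Under \ref{C1}, if the family is complete, then $\varrho_k\leq(1-1/r)^k$.
\item Under \ref{C2}, $\varrho_k=(1-p)^k$.
\item Under \ref{C3}, $\varrho_k\leq\big(1-\max\{p,\sqrt{p/r}\}\big)^k$.
\item Let $I$ be finite and let the control be arbitrary. If the family is not complete, then $\varrho_k=1$. If all $W_i$ have dimension at most one, then $\varrho_k\geq1-k/r$.
\end{enumerate}
The upper bounds are Q-linear, that is, they hold step by step. The lower bounds hold already for the entropy.
\end{theorem}
\begin{proof}
Let $x\notin C$ be the current iterate, $D=D_C(x)$ and $d_i=D_{W_i}(x)$. By Fact~\ref{f:proj}(iii), selecting $i$ decreases $D$ by $d_i$. Lemma~\ref{lm:split} gives $\max_id_i\geq\max_l\delta_l\geq D/r$ for a complete family. For any family it gives
\[
\EE[d_\xi]\geq pD,\qquad \EE[d_\xi^2]\geq p\sum_l\delta_l^2\geq pD^2/r.
\]
Under \ref{C3} the expected decrease is $\EE[d_\xi^2]/\EE[d_\xi]\geq\EE[d_\xi^2]^{1/2}\geq\EE[d_\xi]$. This proves the three upper bounds.

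Let $g$ attain the minimum defining $p$. Under \ref{C2}, with probability $(1-p)^k$ none of $W_{\xi_0},\dots,W_{\xi_{k-1}}$ contains $g$. Lemma~\ref{lm:miss} and Fatou's lemma give $\varrho_k\geq(1-p)^k$. Finally, (iv) follows from Lemmas~\ref{lm:miss} and~\ref{lm:graded}, because there are finitely many control sequences of length $k$.
\end{proof}

\begin{remark}
Elementary sketches do not remove the dependence on the \emph{initial error}. Take the entropy, $W=\{w\in\R^3\,\vert\,w_1+w_2+w_3=0\}$, $x_\star=(1,1,1)$ and $\log x_0=(2a,-a,-a)$ with $a>0$. A projection along an elementary vector averages two entries of $\log x$. After $k$ steps each entry equals $a(3\theta-1)$ for some $\theta\in2^{-k}\mathbb Z$, so it has modulus at least $2^{-k}a$.
\end{remark}

\section{Data-independent complexity for integer matrices}\label{sec:poly}

In this section $A$ is an integer matrix. We first treat arbitrary separable functions, then the entropy, and finally bit complexity.

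\subsection{Arbitrary separable functions}
Let $F(v)=\sum_jf_j(v_j)$. We make the following assumption.
\begin{enumerate}[label={\rm\textbf{H}}]
\item\label{H} Each $f_j\colon\R\to\left]-\infty,+\infty\right]$ is closed and convex with $f_j(0)<+\infty$. A number $R>0$ is given such that $F$ has a minimizer over $W$ lying in $[-R,R]^n$.
\end{enumerate}
For a finite set $N\subset\R$, let $f_j^N$ be the piecewise linear interpolant of $f_j$ at the points of $N\cap\dom f_j$, extended by $+\infty$ outside their convex hull. Fix an integer $K\geq1$ and set
\[
h=R/K,\qquad\Gamma=\{0,\pm h,\dots,\pm Kh\},\qquad\tilde F(v)=\sum_jf_j^\Gamma(v_j).
\]
We will need $K$ of order $r\kappa$, which can be exponentially large. The next algorithm minimizes $\tilde F$ exactly while inspecting few grid points.

\begin{algorithm}\label{algo:rew}
Give every $t\in\Gamma$ the weights $\omega_1(t)=\dots=\omega_n(t)=1$. Perform $\lceil4n\log_2(2K+1)\rceil$ rounds of the following steps.
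\begin{enumerate}[1.]
\item For each $j$, let $N_j$ consist of $0$ and, for $i=1,\dots,16n$, the first point of $\Gamma$ at which the cumulative $\omega_j$-weight reaches $i\,\omega_j(\Gamma)/(16n)$.
\item Compute a minimizer $v$ of $\sum_jf_j^{N_j}(v_j)$ over $W$. The minimum is the \emph{value} of the round.
\item For each $j$, double $\omega_j$ on the set $T_j$ of all $t\in\Gamma\setminus N_j$ such that no point of $N_j$ lies strictly between $t$ and $v_j$.
\end{enumerate}
Return the point $v$ of a round of least value.
\end{algorithm}

\begin{lemma}\label{lm:rew}
Algorithm~\ref{algo:rew} returns a minimizer of $\tilde F$ over $W$.
\end{lemma}
\begin{proof}
The problem in step 2 is feasible because $0\in N_j$. Since $f_j^{N_j}\geq f_j^\Gamma$, the value of a round is at least $\tilde F(v)$. It therefore suffices to find a round of value at most $\min_W\tilde F$. Fix a minimizer $\tilde v$ of $\tilde F$ over $W$, and let $t_j^-\leq\tilde v_j\leq t_j^+$ be the nearest grid points, which coincide if $\tilde v_j\in\Gamma$.

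Consider one round. By linear programming duality there is $s\in W^\perp$ with $s_j\in\partial f_j^{N_j}(v_j)$ for all $j$. Put $\lambda_j(t)=f_j^{N_j}(v_j)+s_j(t-v_j)$. We claim that
\begin{equation}\label{eq:minor}
f_j(t)\geq\lambda_j(t)\qquad\text{for all }t\in\Gamma\setminus T_j.
\end{equation}
For $t\in N_j$ this is the subgradient inequality. Otherwise, by symmetry, assume that $v_j<\nu<t$ with $\nu\in N_j$. Let $\nu'$ be the largest point of $N_j$ not exceeding $v_j$. Either $\nu'=v_j$, or $f_j^{N_j}$ has slope $s_j$ on $[\nu',v_j]$. So the convex function $f_j-\lambda_j$ vanishes at $\nu'$. It is nonnegative at $\nu$, and hence at $t$.

Suppose that, for every $j$, neither $t_j^-$ nor $t_j^+$ lies in $T_j$. Then \eqref{eq:minor} gives
\[
\tilde F(\tilde v)\geq\sum_j\lambda_j(\tilde v_j)=\sum_jf_j^{N_j}(v_j),
\]
and this round has the required value. In any other round, some $\omega_j(t_j^\pm)$ is doubled. An interval of $\Gamma$ disjoint from $N_j$ has weight at most $\omega_j(\Gamma)/(16n)$, and $T_j$ is covered by two such intervals. Hence such a round multiplies
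\[
\Phi=\prod_{j=1}^n\frac{\omega_j(t_j^-)\,\omega_j(t_j^+)}{\omega_j(\Gamma)^2}
\]
by at least $2(1+1/(8n))^{-2n}\geq2e^{-1/4}>\sqrt2$. Initially $\Phi=(2K+1)^{-2n}$, and always $\Phi\leq1$. So not all rounds are of this second kind.
\end{proof}

\begin{lemma}\label{lm:prox}
Under \ref{H}, every minimizer $v$ of $\tilde F$ over $W$ is within $r\kappa h$, in the sup norm, of a minimizer of $F$ over $W$.
\end{lemma}
\begin{proof}
Among the minimizers of $F$ over $W$ lying in $[-R,R]^n$, let $v^\star$ be closest to $v$ in $\norm\cdot_1$. Let $g$ be a component of $u=v^\star-v$, and suppose that $\abs{u_j}>h$ for all $j\in\supp g$.

If $g_j>0$, take $t\in\Gamma$ with $t\leq v_j<t+h$. Then $t+h<v^\star_j$, and $f_j$ is finite on $[t,v_j^\star]$. For small $s>0$ we have $v_j+sg_j\leq t+h\leq v_j^\star-sg_j$, so monotonicity of slopes gives
\begin{equation}\label{eq:slopes}
f_j^\Gamma(v_j+sg_j)-f_j^\Gamma(v_j)\leq f_j(v^\star_j)-f_j(v_j^\star-sg_j).
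\end{equation}
The same holds if $g_j\leq0$. Summing, we get $0\leq F(v^\star)-F(v^\star-sg)$. Thus $v^\star-sg$ is a closer minimizer in $[-R,R]^n$, which is a contradiction.

Hence each component $g$ has an index with $0<\abs{g_j}\leq\abs{u_j}\leq h$. Therefore $\norm g_\infty\leq\kappa h$ and $\norm u_\infty\leq r\kappa h$.
\end{proof}

\begin{theorem}[Separable convex functions]\label{thm:B}
Under \ref{H}, one can compute $v^0=0,v^1,v^2,\ldots\in W$ such that $v^k$ is within $2^{-k}R$, in the sup norm, of a minimizer of $F$ over $W$. Each iterate costs $O(n^3\log(n\kappa))$ evaluations of the $f_j$ and a number of operations polynomial in $\scalarp A$.

In particular, for all data of Problem~\ref{P} and any given $R>0$ bounding $\norm{\nabla\phi(x_0)-\nabla\phi(x_\star)}_\infty$, one obtains at this cost points $y_k\in\nabla\phi(x_0)+W$ with
\[
\norm{y_k-\nabla\phi(x_\star)}_\infty\leq2^{-k}R.
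\]
\end{theorem}
\begin{proof}
Run Algorithm~\ref{algo:rew} with $K=2r\kappa$. By Lemmas~\ref{lm:rew} and~\ref{lm:prox}, its output $v^1$ is within $R/2$ of a minimizer. Also $F(v^1)\leq\tilde F(v^1)<+\infty$. Hence $F(v^1+\cdot)$ satisfies \ref{H} with $R/2$, and we repeat.

A run has $O(n\log(n\kappa))$ rounds, each with $O(n^2)$ evaluations. Each $\omega_j$ is stored as a step function, which gains $O(1)$ pieces per round, and $N_j$ is found by bisection. In step 2, write $v=A^*\zeta$ and introduce one bounded variable for each linear piece. The constraint matrix then consists of $A^*$ and entries $0,\pm1$. The slopes and lengths of the pieces appear only in the objective and in the right-hand side. So Fact~\ref{f:LP} applies.

For the last statement take $f_j(t)=\varphi_j^*(\varphi_j'(x_{0,j})+t)-\bar x_jt$ and use Fact~\ref{f:proj}(ii).
\end{proof}

\begin{remark}
The kernel of an integer matrix is the row space of an integer matrix of polynomial encoding length, and the $f_j$ may be indicator functions of intervals. So Theorem~\ref{thm:B} covers separable convex minimization under linear equations and inequalities with any integer matrix, given a feasible point of finite value and a bound on its distance to a minimizer.
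\end{remark}

\subsection{The entropy}
We now let $\phi$ be the entropy and construct a starting point whose error is bounded independently of the data. The idea is to locate one large entry of the solution by linear programming, freeze it, and repeat on a subspace of smaller dimension.

\begin{algorithm}\label{algo:init}
Set $x=x_0$ and $J=\varnothing$. While $V=\{v\in W\,\vert\,v_i=0\text{ for }i\in J\}$ is nonzero, let $E=\bigcup_{v\in V}\supp v$ and perform the following phase.
\begin{enumerate}[1.]
\item Compute $M=\max\{M_1,M_2\}$, where
\[
M_1=\max\{\beta(v)\,\vert\,v\in V,\ \norm v_1\leq1\},\qquad M_2=\inf_{v\in V}\max_{i\in E}x_ie^{v_i}.
\]
\item Maximize $\beta(v)$ over all $v\in V$ with $v_i\leq\log(M/x_i)$ for $i\in E$. Set $x'=xe^v$ and $T=\{i\in E\,\vert\,x_i'=M\}$.
\item Maximize $\sum_ia_i$ over all $a\in[0,2n\kappa]^n$ with $\supp a\subset T$ and $Ma\in C_V$.
\item Add to $J$ an index $j$ maximizing $a_j$, and replace $x$ by $x'$.
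\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lm:phase}
Each phase is well defined, $j\in E$, and $z=P_V(x)=P_V(x')$ satisfies $\abs{\log(z_j/x'_j)}\leq4n^4\kappa^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: steps 1 and 2 are well defined.} On $V$ we have $\beta=\scalarp{z,\cdot}$ with $z>0$. If $M_2=0$, some $v\in V$ is negative on $E$, so $\beta(-v)>0$ and $M_1>0$. If $M_2>0$, the infimum is attained, because $\log M_2$ is the finite value of a linear program. In both cases $M>0$ and the program in step 2 is feasible. It is bounded since $z>0$.

\emph{Step 2: the program in step 3 has value at least $1$.} By duality for the program in step 2, there is $a^0\geq0$ supported in $T$ with $Ma^0\in C_V$. By Carath\'eodory's theorem we may assume that the functionals $v\mapsto v_i$, $i\in\supp a^0$, are linearly independent on $V$.

Fix $i\in\supp a^0$. Some $v\in V$ equals $1$ at $i$ and vanishes on the rest of $\supp a^0$. One of its components $g$ has $g_i>0$. This $g$ lies in $V$ and also vanishes on the rest of $\supp a^0$. Thus
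\[
Ma_i^0g_i=\beta(g)\leq M_1\norm g_1\leq Mn\kappa g_i,
\]
so $\norm{a^0}_\infty\leq n\kappa$. Moreover $M_1\leq M\norm{a^0}_\infty$ by the definition of $M_1$. So if $M=M_1$, then $a^0$ is feasible with sum at least $1$.

If $M=M_2$, then $T\neq\varnothing$ and no $v\in V$ is negative on all of $T$, since otherwise $\max_{i\in E}x_i'$ could be lowered below $M_2$. By Gordan's alternative there is $u\in V^\perp$ with $u\geq0$, $\supp u\subset T$ and $\norm u_1=1$. Then $a^0+u$ is feasible with sum at least $1$. In both cases $a_j\geq1/n$, and so $j\in T$.

\emph{Step 3: the estimate.} Let $w=\log(z/x')\in V$ and $\Lambda=2n\kappa\geq4$. By Fact~\ref{f:proj}(ii), and since $Ma\in C_V$,
\[
0\leq\frac{G_{x'}(w)}M=\sum_{i\in E}\Big(a_iw_i-\frac{x_i'}M(e^{w_i}-1)\Big).
\]
A term with $i\notin T$ is at most $1$. A term with $i\in T$ equals $a_iw_i-e^{w_i}+1$. It is at most $\Lambda^2/2+1\leq\Lambda^2$, because $e^t\geq t^2/2$ for $t\geq0$. It follows that $a_jw_j-e^{w_j}\geq-n\Lambda^2$. If $w_j<0$, this gives $\abs{w_j}\leq n\Lambda^2/a_j\leq n^2\Lambda^2$. If $w_j\geq0$, it gives $w_j^2/2-\Lambda w_j\leq n\Lambda^2$, so $w_j\leq\Lambda(1+\sqrt{1+2n})\leq n^2\Lambda^2$.
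\end{proof}

\begin{lemma}\label{lm:init}
Algorithm~\ref{algo:init} uses a number of operations polynomial in $\scalarp A$. Its output satisfies $\log(x/x_0)\in W$ and $\norm{\log(x/x_\star)}_\infty\leq4n^5\kappa^3$.
\end{lemma}
\begin{proof}
Each phase lowers $\dim V$ by one and solves four linear programs. Their constraint matrices consist of entries of $A$ and $0,\pm1$. For step 3, note that $Ma\in C_V$ means $A(a+a')=b/M$ for some $a'$ supported in $J$. So Fact~\ref{f:LP} gives the cost.

Consider one phase. Let $V'=\{v\in V\,\vert\,v_j=0\}$, $z=P_V(x')$, $z'=P_{V'}(x')$ and $u=\log(z'/z)\in V$. Every component $g$ of $u$ lies in $V$ and satisfies $\scalarp{z'-z,g}>0$. Since $z$ and $z'$ both lie in $C_{V'}$, we get $g\notin V'$, that is, $g_j\neq0$. As $z'_j=x'_j$, Lemmas~\ref{lm:one} and~\ref{lm:phase} give $\norm u_\infty\leq4n^4\kappa^3$.

The point $P_V(x)$ equals $x_\star$ at the beginning and equals the output at the end, when $V=\{0\}$. Summing over the $r\leq n$ phases proves the bound.
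\end{proof}

The next lemma rests on the uniform boundedness of weighted projectors \cite{Ste89}. We include the short argument.

\begin{lemma}\label{lm:newton}
Let $x=x_\star e^w$ with $w\in W$ and $\norm w_\infty\leq1$. Let $\zeta$ solve the Newton system $A\diag(x)A^*\zeta=b-Ax$, and set $x^+=xe^{A^*\zeta}$. Then $\norm{\log(x^+/x_\star)}_\infty\leq n\kappa\norm w_\infty^2$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $W$ for $\scalarp{u,u'}_x=\sum_jx_ju_ju_j'$. Then $A^*\zeta=\Pi(e^{-w}-1)$, so $\log(x^+/x_\star)=\Pi(\psi(-w))$. It suffices to show that the $j$-th column $u$ of $\Pi$ satisfies $\norm u_\infty\leq\kappa$. Every component $g$ of $u$ has $x_jg_j=\scalarp{u,g}_x>0$. Moreover $x_ju_j^2\leq\scalarp{u,u}_x=x_ju_j$, so $\abs{u_j}\leq1$. Lemma~\ref{lm:one} applies.
\end{proof}

\begin{theorem}[The entropy]\label{thm:C}
Let $\phi$ be the entropy, and let $b$ and $x_0$ be arbitrary real data of Problem~\ref{P}. One can compute points $x^0,x^1,\dots$ with $\log(x^k/x_0)\in W$ and
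\[
(\forall\,k\in\N)\qquad\max_{1\leq j\leq n}\Big\lvert\log\frac{x^k_j}{x_{\star,j}}\Big\rvert\leq2^{-2^k}.
\]
Each of them, including $x^0$, costs a number of operations bounded by a polynomial in $\scalarp A$ alone.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{algo:init}. From its output, apply Theorem~\ref{thm:B} with $R=4n^5\kappa^3$. After $O(\log(n\kappa))$ halvings we have a point $x^0$ with $n\kappa\norm{\log(x^0/x_\star)}_\infty\leq1/2$. By Lemma~\ref{lm:newton}, each Newton step replaces this quantity by at most its square.
\end{proof}

\subsection{Bit complexity}
The entries of $x_\star$ can be doubly exponentially small, so on a Turing machine we compute logarithms.

\begin{theorem}[Turing model]\label{thm:D}
Let $\phi$ be the entropy. Suppose that $b$, $\varepsilon\in\left]0,1\right[$ and either $x_0$ or $\log x_0$ are rational and given in binary. Then a rational $v\in W$ with $\norm{v-\log(x_\star/x_0)}_\infty\leq\varepsilon$ can be computed in polynomial time.
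\end{theorem}
\begin{proof}
\emph{Step 1: a bound on $v^\star=\log(x_\star/x_0)$.} Let $Y=\norm{\log x_0}_\infty$, let $\Delta$ be Hadamard's bound on the minors of $A$, and take $\bar x$ rational of polynomial size. Write a component of $v^\star$ as $tg$, with $t>0$, $g$ integral and $\norm g_\infty\leq\Delta$. Then $x_{\star,j}\geq e^{t-Y}$ where $g_j>0$, and $x_{\star,j}\leq e^{Y-t}$ where $g_j<0$. For a known polynomially bounded $L$, the number $\scalarp{x_\star,g}=\scalarp{\bar x,g}$ is zero or has modulus in $[2^{-L},2^L]$.

Suppose that $t\geq Y$. If $g$ has a positive entry, then $e^{t-Y}-n\Delta\leq2^L$. Otherwise $\scalarp{x_\star,g}<0$, so $2^{-L}\leq n\Delta e^{Y-t}$. In all cases $t\leq Y+\log(2^{L+1}n\Delta)$. Summing over the components gives an integer $R\geq\norm{v^\star}_\infty$ of polynomial size.

\emph{Step 2: rounding.} Let $f_j(t)=x_{0,j}e^t-\bar x_jt$ and $K=\lceil r\kappa R/\varepsilon\rceil$, so that $h\leq1$. For $t\in\Gamma$, approximate $x_{0,j}e^t$, by a fixed deterministic rule and with relative error at most $h^2/8$, by a number $\alpha2^q$. Here $\alpha$ is rational and $q$ is an integer, both of polynomial size. Let $\hat f_j$ interpolate the resulting approximate values of $f_j$ on $\Gamma$. Since
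\[
1+h/2\leq(e^h-1)/h\leq e^h-h/2\quad\text{and}\quad1+e^h\leq4,
\]
the slope of $\hat f_j$ on $[t,t+h]$ lies in $[f_j'(t),f_j'(t+h)]$. Hence $\hat f_j$ is convex, and \eqref{eq:slopes} holds with $\hat f_j$ in place of $f_j^\Gamma$. So Lemma~\ref{lm:rew} and the proof of Lemma~\ref{lm:prox} show that Algorithm~\ref{algo:rew}, applied to the $\hat f_j$, returns $v$ with $\norm{v-v^\star}_\infty\leq r\kappa h\leq\varepsilon$.

\emph{Step 3: the linear programs.} Consider a sum $\sum_l\alpha_l2^{q_l}$, with integers $q_1>q_2>\cdots$ and integers $\alpha_l$ such that $\sum_l\abs{\alpha_l}\leq2^{L'}$. Split it into groups at the gaps $q_l-q_{l+1}\geq L'+1$. Its sign is that of the first nonzero group. So the sign is unchanged if all these gaps are shortened to $L'+1$.

Write step 2 of Algorithm~\ref{algo:rew} in terms of convex weights on the points of the $N_j$. The feasible set is a polytope whose vertices have polynomial size. The objective is $\sum_l2^{q_l}c^l$, with polynomially many rational vectors $c^l$ of polynomial size. The difference of its values at two vertices is a positive multiple of a sum as above, with a known polynomially bounded $L'$. Shortening the gaps and shifting the exponents therefore gives an objective of polynomial size with the same optimal vertices. One of them can be found in polynomial time. The values of different rounds are compared by the same sign test.
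\end{proof}

\section{Applications}\label{sec:app}

\subsection{Greenkhorn with cuts}
Consider OT on $\ell\times\ell$ matrices, with $\ell\geq2$. Here $r=2\ell-1$, and $W$ consists of the matrices $(z_i-z_j)$, where $i$ is a row, $j$ is a column, and $z$ is a function on the $2\ell$ rows and columns. For a set $U$ of rows and columns, let $g^U_{ij}=1_U(i)-1_U(j)$. The entropic projection associated with $\R g^U$ is $x\mapsto xe^{tg^U}$, where
\[
e^t\sum_{g^U_{ij}=1}x_{ij}-e^{-t}\sum_{g^U_{ij}=-1}x_{ij}=\beta(g^U).
\]
This is at most a quadratic equation in $e^t$. Singletons $U$ give the Greenkhorn steps \cite{AWR17}.

Every elementary vector is a multiple of some $g^U$: take for $U$ the set where $z$ is maximal and use Fact~\ref{f:elem}(i). So the greedy control over all cuts has global rate $1-1/(2\ell-1)$, for all costs, marginals, values of $\eta$ and separable regularizers as in Problem~\ref{P}.

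Conversely, $g^U$ is elementary whenever $U$ and its complement each contain a row and a column. A subspace of dimension $s$ contains at most $3^s$ vectors with entries in $\{0,\pm1\}$. By Theorem~\ref{thm:A}(iv), a data-independent rate thus requires at least $(2^\ell-2)^2/3^s$ sketches of size $s$.

Now let $\mu$ be uniform on the $4^\ell$ sets $U$. For each control, let $k_\star$ be the least $k$ such that $\PP\big(D_C(x_k)\leq D_C(x_0)/2\big)\geq1/2$ on every entropic instance.

\begin{proposition}\label{prop:cuts}
Under \ref{C1}, $\ell\leq k_\star\leq2\ell$. Under \ref{C2}, $4^{\ell-1}\leq k_\star\leq4^\ell$. Under \ref{C3}, $2^\ell/(250\ell)\leq k_\star\leq\lceil2^{\ell+1}\sqrt\ell\,\rceil$.
\end{proposition}
\begin{proof}
Each elementary direction comes from exactly two sets, so $p=2\cdot4^{-\ell}$. The upper bounds follow from Theorem~\ref{thm:A} and Markov's inequality. The first two lower bounds follow from Lemmas~\ref{lm:graded} and~\ref{lm:miss}. By homogeneity, the total mass of an instance is irrelevant.

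For \ref{C3}, take the instance of Lemma~\ref{lm:miss} with $g$ the indicator of the first row and $\tau=2^{-\ell}$. Then $D_0:=D_C(x_0)=(e-2)\tau\ell<\psi(-1)$. So every iterate $x=x_\star e^w$ has $\abs{w_{ij}}\leq1$ outside the first row.

A step $tg^U$ with $g^U\notin\R g$ changes such an entry of $w$ by $\pm t$. It therefore decreases $D_C$ by $D_\phi(x_{k+1},x_k)\geq t^2/(2e)$. Hence the squares of these step lengths sum to at most $2eD_0\leq4\tau\ell$. Let $k\leq1/(250\tau\ell)$. As long as $\pm g$ has not been selected, the first $k$ iterates satisfy $\norm{w-g}_\infty\leq2\sqrt{k\tau\ell}\leq1/5$. In that case
\[
D_C(x)\geq\psi(4/5)\tau\ell>D_0/2,\qquad\norm x_\infty\leq e,\qquad\abs{\scalarp{x_\star-x,g}}\geq\tau\ell.
\]
Adding the first row to $U$ adds $g$ to $g^U$. So at least half of the sets satisfy $\abs{\scalarp{x_\star-x,g^U}}\geq\tau\ell/2$. For these, \eqref{eq:ent} gives
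\[
D_{\R g^U}(x)\geq\max_{0\leq t\leq1}\big(t\tau\ell/2-e\ell^2t^2\big)=\tau^2/(16e).
\]
Thus $\sum_UD_{\R g^U}(x)\geq1/(32e)$, and $\pm g$ is selected with conditional probability at most $64eD_0<125\tau\ell$. With probability greater than $1/2$, it is not selected in the first $k$ steps.
\end{proof}

\subsection{Multimarginal regularized optimal transport}
Let $\rho_i\in\R^{n_i}$, $i=1,\dots,m$, be positive probability vectors, with $n_i\geq2$. Let $c$ be a cost tensor with $n=n_1\cdots n_m$ entries, and let $\eta>0$. The optimal plan $\pi_\star$ is the entropic projection of $e^{-c/\eta}$ onto the tensors with marginals $\rho_i$. The matrix $A$ has entries in $\{0,1\}$, and the product of the $\rho_i$ is a positive feasible point. Theorems~\ref{thm:C} and~\ref{thm:D} give the following.

\begin{corollary}
Let $\varepsilon\in\left]0,1/4\right]$. In $\mathrm{poly}(n)\log\log(1/\varepsilon)$ operations, independently of $c$, $\eta$ and the $\rho_i$, one can compute potentials $u_i\in\R^{n_i}$ such that the plan $\pi=e^{(u_1\oplus\dots\oplus u_m-c)/\eta}$ satisfies
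\[
e^{-\varepsilon}\pi_\star\leq\pi\leq e^{\varepsilon}\pi_\star.
\]
For rational data given in binary, including $\eta$, such potentials can be computed in polynomial time.
\end{corollary}

\subsection{Geometric programming}
Let $A_1,\dots,A_n$ be the columns of an integer matrix $A$, and let $x_0$ be positive and rational.

\begin{corollary}\label{cor:GP}
If $\zeta\mapsto\sum_jx_{0,j}e^{\scalarp{A_j,\zeta}}$ attains its infimum, then its minimizer of least norm can be approximated within $\varepsilon$ in time polynomial in the input length and in $\log(1/\varepsilon)$.
\end{corollary}
\begin{proof}
If $\zeta_\star$ is that minimizer, then $x_\star=x_0e^{A^*\zeta_\star}$ solves Problem~\ref{P} with $b=0$, and $\zeta_\star=(A^*)^\dagger\log(x_\star/x_0)$. The pseudoinverse is rational of polynomial size, so Theorem~\ref{thm:D} applies.
\end{proof}

\section{Conclusion and future work}
Data-independent rates for Bregman projections are governed by the elementary vectors of the row space. A fixed finite family of sketches must cover all of them. Linear programming avoids enumerating them and gives entrywise accuracy at polynomial cost. These are complexity results: the polynomials are large, and we make no claim of practical efficiency. It would be valuable to reach the guarantee of Theorem~\ref{thm:C} for OT with iterations as cheap as Sinkhorn's, and to determine for which other Legendre functions the initial distance can be eliminated.

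\end{document}
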